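# Model Calibration from Several Data Sets: How Far the Bonferroni Threshold Can Be Lowered

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Huang and Lam calibrate a simulation model by asking whether one reweighting of simulated inputs meets Kolmogorov–Smirnov constraints on $m$ output summaries, at a Bonferroni threshold. We study how far this threshold can be lowered when the summaries come from $r$ independent data sets with a common input distribution. We require large-sample coverage $1-\alpha$ in every model with summaries fixed in advance, a bounded likelihood ratio, and many more simulations than data. For two data sets with equally many summaries, we find exactly the smallest threshold that covers the true parameter. For any fixed $r$ and sample proportions, we find its ratio to the Bonferroni threshold up to $o(1)$ as $m/\alpha\to\infty$ with $\alpha\le1/2$. We find the same ratio for the threshold that also covers one prescribed failure probability. The upper bounds rest on a Gaussian inequality of Brascamp–Lieb type, and the matching examples have a one-dimensional input. For two data sets of equal size with 12 and 20 summaries, at 95% confidence, the threshold 1.89 can be lowered to 1.27 for parameter coverage, but not to 1.23.

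---

In their study of the NASA Langley Uncertainty Quantification Challenge, Bai, Huang and Lam [3] calibrate a simulator with an unknown constant $e$ and a random input $a$ of unknown law. A value of $e$ is *eligible* if some reweighting of simulated inputs puts the distribution of every output summary inside a Kolmogorov–Smirnov (KS) band around the data. Their Theorem 2 shows that Bonferroni-corrected bands cover the true $e$. When a second experiment becomes available, they add its 20 summaries to the original 12 and raise the threshold to 1.89 [3, Section 11].

This last step is our starting point. The Bonferroni threshold makes the *true* input law satisfy all the bands, while eligibility only needs *some* law to satisfy them. With one data set, that law can follow the sampling noise. With several, a single law must follow several independent noises at once. We compute the worst-case cost of doing so.

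We use the following notation. There are $r$ data sets, and the $\ell$-th has $m_\ell\ge1$ summaries, with $m=\sum_\ell m_\ell$. A *model* consists of:

- the true law $P$ of $a$, and a baseline law $P_0$ with $dP/dP_0$ bounded;
- measurable real functions $S_{\ell v}(a)$, $v\le m_\ell$, which are the summaries of experiment $\ell$ at the true $e$;
- the indicator $g(a)$ of a failure event at the true $e$.

These objects do not depend on the data. Data set $\ell$ records the summaries of $n_\ell$ independent draws from $P$, with empirical distribution functions $\hat F_{\ell v}$. The simulated inputs $a^{(1)},\dots,a^{(k)}$ are independent draws from $P_0$, and all samples are mutually independent. With $n=\sum_\ell n_\ell$, coverage is measured in the limit
$$n\to\infty,\qquad n_\ell/n\to\pi_\ell>0,\qquad k/n\to\infty .$$
We put $p_\ell=\sqrt{\pi_\ell}$ and write $Pf=\int f\,dP$. The distribution function of the supremum of the absolute value of a Brownian bridge is $K$, so the Bonferroni threshold is $q_B=K^{-1}(1-\alpha/m)$.

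## 1. Overview of Our Results

For a threshold $q$, let $\mathcal W(q)$ be the set of probability vectors $W\in\mathbb R^k$ such that
$$\sup_{t\in\mathbb R}\Big|\sum_{j=1}^kW_j\,\mathbf 1\{S_{\ell v}(a^{(j)})\le t\}-\hat F_{\ell v}(t)\Big|\le\frac q{\sqrt{n_\ell}}\qquad\text{for all }\ell,v. \tag{1}$$
These are the constraints (7)–(8) of [3], written for several data sets. We consider two events.

- *Parameter coverage:* $\mathcal W(q)$ is nonempty, that is, the true $e$ is eligible.
- *Risk coverage:* some $W\in\mathcal W(q)$ has $\sum_jW_jg(a^{(j)})=Pg$.

Risk coverage implies that the failure-probability range of [3, Section 9.1] contains the truth. It is equivalent to this when the true $e$ is the only candidate.

Call $q$ *valid* for an event if, in every model, the limit inferior of its probability is at least $1-\alpha$. Let $c_{\rm par}$ and $c_{\rm risk}$ be the infima of the valid thresholds for the two events. They depend only on $\alpha$, $(m_\ell)$ and $(\pi_\ell)$.

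**Theorem 1.** *Let $r=2$ and $0<\alpha<1$.*

*(i) With $\bar m=(p_2m_1+p_1m_2)/(p_1+p_2)$,*
$$\frac{K^{-1}\big((1-\alpha)^{1/\min(m_1,m_2)}\big)}{p_1+p_2}\le c_{\rm par}\le\frac{K^{-1}\big((1-\alpha)^{1/\bar m}\big)}{p_1+p_2}.$$
*The two bounds coincide when $m_1=m_2$.*

*(ii) Let $\pi_1=\pi_2$ and $\Theta(w)=2\Phi\big(\Phi^{-1}(\tfrac{1+w}2)/\sqrt2\big)-1$, where $\Phi$ is the standard normal distribution function. Then $c_{\rm risk}\le q$ whenever*
$$\Theta\big(K(\sqrt2q)^{m_1}\big)\,\Theta\big(K(\sqrt2q)^{m_2}\big)\ge1-\alpha .$$

Our main result treats any number of data sets. For $w\in[0,\infty)^r$, define a symmetric matrix $\Sigma(w)$ by weighted least squares:
$$y^\top\Sigma(w)y=\min_{x\in\mathbb R}\sum_\ell w_\ell(y_\ell-p_\ell x)^2 .$$
Let $\Delta$ be the probability simplex in $\mathbb R^r$, and put $M_{\rm par}(\lambda)=\Sigma(\lambda)$ and $M_{\rm risk}(\lambda)=\operatorname{diag}(\lambda)$. For $*\in\{{\rm par},{\rm risk}\}$, $\kappa\in[0,\infty)^r$ and $\beta\ge0$, define
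$$V_*(\kappa,\beta)=\max_{\lambda\in\Delta}\Big\{\operatorname{tr}\Sigma(\lambda\circ\kappa)+\beta\,\|M_*(\lambda)\|_{\rm op}\Big\}, \tag{2}$$
where $\circ$ is the entrywise product.

**Theorem 2.** *Fix $r$ and $(\pi_\ell)$. Let $0<\alpha\le1/2$, $\kappa_\ell=\log m_\ell$, $\beta=\log(1/\alpha)$ and $\Lambda=\log(m/\alpha)$. For both kinds of coverage,*
$$\Big(\frac{c_*}{q_B}\Big)^2=\frac{V_*(\kappa,\beta)}{\Lambda}+o(1)\qquad\text{as }\Lambda\to\infty,$$
*uniformly in $(m_\ell)$ and $\alpha$. The lower bound holds already among models in which $P=P_0$ is uniform on an interval and every summary is uniformly distributed.*

The trace in (2) is the cost of having many summaries, and the operator norm is the cost of high confidence. In the balanced case the maximum has a closed form.

**Corollary 1.** *Let $r\ge2$, $\pi_\ell=1/r$ and $m_\ell=s$. Write $\kappa=\log s$ and $A=((r-1)\kappa+\beta)/r$. The values in Theorem 2 are*
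$$V_{\rm par}=\begin{cases}A+\dfrac{(r-2)^2\beta^2}{4r(r-1)(\kappa+\beta)},&\beta\le\dfrac{r-3}{r-1}\kappa,\\[3mm] A+\dfrac{(r-2)\beta^2}{8r\kappa},&\dfrac{r-3}{r-1}\kappa\le\beta\le2\kappa,\\[3mm] \dfrac{\kappa+\beta}2,&\beta\ge2\kappa,\end{cases}$$
$$V_{\rm risk}=\begin{cases}A+\dfrac{(r-1)\beta^2}{4r\kappa},&\beta\le2\kappa,\\[3mm] \beta,&\beta\ge2\kappa.\end{cases}$$

The proof is in Appendix B. In this balanced case, both ratios $c_*/q_B$ tend to $\sqrt{1-1/r}$ as $s\to\infty$ with $\alpha$ fixed. As $\alpha\to0$ with $s$ fixed, they tend to $1/\sqrt2$ for the parameter and to $1$ for the risk. For $r\ge4$, the value $V_{\rm par}$ passes through three regimes. For $r\ge3$, it equals its value for two data sets exactly when $s\le\alpha^{-1/2}$.

## 2. A Gaussian Perspective

Tilting the weights by an amount of order $n^{-1/2}$ moves all the bands' residuals along one common direction. Coverage therefore becomes the question of whether randomly translated convex sets have a common point.

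Let $\gamma$ denote standard Gaussian measure and $|\cdot|$ the Euclidean norm. Call seminorms $\|\cdot\|_1,\dots,\|\cdot\|_r$ on $\mathbb R^N$ *admissible* if
$$\|x\|_\ell\le|x|/2\quad\text{and}\quad\gamma\{x:\|x\|_\ell\le t\}\ge K(t)^{m_\ell}\qquad\text{for all }x,\ t>0,\ \ell. \tag{3}$$
Let $G_1,\dots,G_r$ be independent standard Gaussian vectors in $\mathbb R^N$. Put $H_{\rm par}=\mathbb R^N$, $H_{\rm risk}=\{x:x_1=0\}$, and
$$T_*=\inf_{x\in H_*}\max_\ell\|G_\ell-p_\ell x\|_\ell .$$

**Lemma 1.** *If $\mathbb P(T_*\le q)\ge1-\alpha$ for every $N$ and all admissible seminorms, then $c_*\le q$.*

The proof is in Appendix A. For $r=1$ the lemma gives $c_{\rm par}=0$, so a threshold of constant order is needed for parameter coverage only when data sets are combined.

Two questions remain. How large can $T_*$ be for admissible seminorms? Can actual summaries make it that large? Section 3 treats two data sets, and Sections 4 and 5 answer the two questions in general.

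## 3. Computing Explicit Thresholds

We use the log-concavity of Gaussian measure [16]: for convex sets $C,C'$ and $0<\theta<1$,
$$\gamma(\theta C+(1-\theta)C')\ge\gamma(C)^\theta\gamma(C')^{1-\theta}.$$

*Proof of Theorem 1.* Put $\omega=p_1+p_2$, $\theta=p_2/\omega$ and $C_\ell=\{x:\|x\|_\ell\le\omega q\}$.

(i) The vector $Z=p_2G_1-p_1G_2$ is standard Gaussian. If $Z\in\theta C_1+(1-\theta)C_2$, then by symmetry $Z=p_2z_1-p_1z_2$ with $\|z_\ell\|_\ell\le q$. The point
$$x=(G_1-z_1)/p_1=(G_2-z_2)/p_2$$
then shows that $T_{\rm par}\le q$. Log-concavity and (3) give $\mathbb P(T_{\rm par}\le q)\ge K(\omega q)^{\bar m}$, and Lemma 1 gives the upper bound.

For the lower bound, let $s=\min(m_1,m_2)$ and let $P=P_0$ be uniform on $[0,1]^s$. Both data sets use the $s$ coordinates as summaries, with repetitions if needed. If $\mathcal W(q)$ is nonempty, the triangle inequality gives
$$\sqrt{n_1n_2/n}\,\sup_t|\hat F_{1v}(t)-\hat F_{2v}(t)|\le q\big(\sqrt{n_1/n}+\sqrt{n_2/n}\big),\qquad v\le s .$$
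The left sides are independent two-sample KS statistics. Hence the limit superior of the coverage is at most $K(\omega q)^s$.

(ii) Now $\omega=\sqrt2$. Write $G_\ell=(\xi_\ell,Y_\ell)\in\mathbb R\times\mathbb R^{N-1}$. Let $C_\ell(t)=\{y:(t,y)\in C_\ell\}$ and $\psi_\ell(t)=\gamma(C_\ell(t))$. Suppose that
$$(Y_1-Y_2)/\sqrt2=(z_1-z_2)/2\quad\text{for some }z_\ell\in C_\ell(\sqrt2\xi_\ell).$$
Then $x=(0,\sqrt2Y_1-z_1)=(0,\sqrt2Y_2-z_2)$ shows that $T_{\rm risk}\le q$. Conditioning on $\xi_1,\xi_2$ and using log-concavity,
$$\mathbb P(T_{\rm risk}\le q)\ge\mathbb E\sqrt{\psi_1(\sqrt2\xi_1)\psi_2(\sqrt2\xi_2)}\ge\mathbb E\psi_1(\sqrt2\xi_1)\;\mathbb E\psi_2(\sqrt2\xi_2).$$
By the Neyman–Pearson lemma, among functions $0\le\psi\le1$ with $\mathbb E\psi(\xi_1)=w$, the indicator of a centered interval minimizes $\mathbb E\psi(\sqrt2\xi_1)$. The minimum is $\Theta(w)$, which increases with $w$. Since $\mathbb E\psi_\ell(\xi_\ell)=\gamma(C_\ell)\ge K(\sqrt2q)^{m_\ell}$, Lemma 1 finishes the proof. ∎

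A similar argument gives a threshold that can be used for any $r$, $m$ and $\alpha$, although it is not always optimal.

**Proposition 1.** *For $r\ge2$, we have $c_{\rm par}\le q$ whenever $\prod_\ell K\big(q/\sqrt{1-\pi_\ell}\big)^{(1-\pi_\ell)m_\ell}\ge1-\alpha$.*

*Proof.* Barthe's reverse Brascamp–Lieb inequality ([5]; see also [15, Section 3.5]) has the following Gaussian form. Suppose that the orthogonal projections $\Pi_\ell$ onto subspaces $E_\ell$ of a Euclidean space $E$ satisfy $\sum_\ell t_\ell\Pi_\ell={\rm Id}_E$, with $t_\ell>0$. Then $\gamma_E(\sum_\ell t_\ell A_\ell)\ge\prod_\ell\gamma_{E_\ell}(A_\ell)^{t_\ell}$ for convex sets $A_\ell\subset E_\ell$.

Let $v_\ell$ be the projection of the $\ell$-th basis vector of $\mathbb R^r$ onto $p^\perp$. The hypothesis holds with $E=p^\perp\otimes\mathbb R^N$, $E_\ell=v_\ell\otimes\mathbb R^N$ and $t_\ell=|v_\ell|^2=1-\pi_\ell$. Take
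$$A_\ell=\{(v_\ell/|v_\ell|)\otimes z:\|z\|_\ell\le q/\sqrt{t_\ell}\}.$$
The vector $\sum_\ell v_\ell\otimes G_\ell$ is standard Gaussian on $E$. If it lies in $\sum_\ell t_\ell A_\ell$, then $\sum_\ell v_\ell\otimes(G_\ell-z_\ell)=0$ for some $z_\ell$ with $\|z_\ell\|_\ell\le q$. This means that $G_\ell-z_\ell=p_\ell x$ for a common $x$. Now apply (3) and Lemma 1. ∎

## 4. Bounding the Threshold from Above

Since $2q_B^2=\Lambda+O(1)$, Theorem 2 is equivalent to
$$2c_*^2=V_*(\kappa,\beta)+o(\Lambda). \tag{4}$$

We first record some least-squares identities. Let $b_1,\dots,b_r$ be the standard basis of $\mathbb R^r$, and put
$$\mu(w)=\frac{w\circ p}{\sum_jw_jp_j^2},\qquad d_\ell(w)=b_\ell-p_\ell\,\mu(w),$$
with $\mu(0)=0$. The minimum defining $\Sigma(w)$ is attained at $x=\mu(w)\cdot y$, and
$$\sum_\ell w_\ell p_\ell d_\ell(w)=0,\qquad\Sigma(w)=\sum_\ell w_\ell\,d_\ell(w)d_\ell(w)^\top=\sum_\ell w_\ell\,d_\ell(w)b_\ell^\top. \tag{5}$$
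Also $|\mu(w)|\le1/p_{\min}$, where $p_{\min}=\min_\ell p_\ell$. The map $\Sigma$ is continuous and homogeneous of degree one, and hence so is $V_*$.

For $\lambda\in\Delta$, define
$$\Psi_\lambda(G)=\inf_{x\in H_*}\Big(\sum_\ell\lambda_\ell\|G_\ell-p_\ell x\|_\ell^2\Big)^{1/2}.$$

**Lemma 2.** *Let $0<\tau<1$ and $\kappa'_\ell,\beta'>0$. Suppose that $\|x\|_\ell\le|x|/2$ and $\mathbb E\exp(2\tau\|G_\ell\|_\ell^2)\le e^{\kappa'_\ell}$ for each $\ell$. Then $\mathbb P(\Psi_\lambda(G)>t_0+1/p_{\min})\le e^{-\beta'}$, where $t_0\ge0$ is given by*
$$2\tau t_0^2=\operatorname{tr}\Sigma(\lambda\circ\kappa')+\beta'\|M_*(\lambda)\|_{\rm op}.$$

The proof writes a Gaussian vector conditioned on the bad event as noise plus drift. It then fits the two parts with *different* least-squares weights, which produces the two terms of (2).

We use two facts about relative entropy $\mathrm{KL}$ [15, Proposition 1, Theorem 2 and Lemma 10]. The second is due to Föllmer.

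- If $B$ is a standard Brownian motion in some filtration and $u$ is an adapted drift, then the law $Q$ of $B(1)+\int_0^1u$ satisfies $\mathrm{KL}(Q\,\|\,\gamma)\le\frac12\mathbb E\int_0^1|u|^2$.
- Every $Q$ with finite $\mathrm{KL}(Q\,\|\,\gamma)$ has such a representation, on some filtered space, with equality.

*Proof of Lemma 2.* For a Brownian motion $B$ in $\mathbb R^N$, an adapted drift $u$ and a constant $\sigma\ge0$, we claim that
$$2\tau\,\mathbb E\Big\|\sigma B(1)+\int_0^1u\Big\|_\ell^2\le\sigma^2\kappa'_\ell+\frac12\mathbb E\int_0^1|u|^2. \tag{6}$$
For $\sigma>0$, let $Q$ be the law of $B(1)+\sigma^{-1}\int_0^1u$. Apply the first fact and the inequality $Qf\le\log\int e^fd\gamma+\mathrm{KL}(Q\,\|\,\gamma)$ with $f=2\tau\|\cdot\|_\ell^2$, and multiply by $\sigma^2$. For $\sigma=0$, use $\|x\|_\ell\le|x|/2$.

Suppose that the event in the lemma has probability $\rho>e^{-\beta'}$. The Gaussian law on $(\mathbb R^N)^r$ conditioned on this event has relative entropy $\log(1/\rho)<\beta'$. By the second fact, there are independent Brownian motions $B_\ell$ and drifts $u_\ell$, in a common filtration, such that $X_\ell=B_\ell(1)+\int_0^1u_\ell$ satisfies
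$$\Psi_\lambda(X)>t_0+1/p_{\min}\ \text{ almost surely},\qquad\frac12\sum_\ell\mathbb E\int_0^1|u_\ell|^2<\beta'. \tag{7}$$

Let $\mu=\mu(\lambda\circ\kappa')$ and $d_\ell=d_\ell(\lambda\circ\kappa')$. Let $\nu=\mu(\lambda)$ for parameter coverage and $\nu=0$ for risk coverage. Choose
$$x=\sum_j\mu_jB_j(1)+\sum_j\nu_j\int_0^1u_j .$$
Then
$$X_\ell-p_\ell x=\sum_jd_{\ell j}B_j(1)+\int_0^1\tilde u_\ell,\qquad\tilde u_\ell=u_\ell-p_\ell\sum_j\nu_ju_j .$$
The process $\sum_jd_{\ell j}B_j$ is $|d_\ell|$ times a standard Brownian motion. Applying the definition of $M_*$ in each of the $N$ coordinates gives
$$\sum_\ell\lambda_\ell|\tilde u_\ell|^2\le\|M_*(\lambda)\|_{\rm op}\sum_\ell|u_\ell|^2 .$$
We sum (6) with weights $\lambda_\ell$ and use (5) and (7):
$$2\tau\,\mathbb E\sum_\ell\lambda_\ell\|X_\ell-p_\ell x\|_\ell^2\le\sum_\ell\lambda_\ell\kappa'_\ell|d_\ell|^2+\beta'\|M_*(\lambda)\|_{\rm op}=2\tau t_0^2 .$$

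For parameter coverage, this gives $\mathbb E\Psi_\lambda(X)\le t_0$. For risk coverage, we replace the first coordinate $x_1\sim N(0,|\mu|^2)$ by zero. Each seminorm changes by at most $|x_1|/2$, so $\mathbb E\Psi_\lambda(X)\le t_0+|\mu|/2$. Both conclusions contradict (7). ∎

*Proof of the upper bound in (4).* Let $J=\lceil\Lambda\rceil+1$ and $\tau=1-1/J$. By (3) and the bound $1-K(t)\le2e^{-2t^2}$, we have $\mathbb P(2\|G_\ell\|_\ell^2>t)\le2m_\ell e^{-t}$. Integrating,
$$\mathbb E\exp(2\tau\|G_\ell\|_\ell^2)\le1+\frac{2m_\ell\tau}{1-\tau}\le2Jm_\ell .$$
So Lemma 2 applies with $\kappa'_\ell=\kappa_\ell+\log(2J)$.

The expression $\sum_\ell\lambda_\ell\|G_\ell-p_\ell x\|_\ell^2$ is convex in $x$ and linear in $\lambda$, and $\Delta$ is compact. The minimax theorem therefore gives $T_*=\max_{\lambda\in\Delta}\Psi_\lambda(G)$.

Given $\lambda$, put $j_\ell=\max(1,\lceil J\lambda_\ell\rceil)$ and $\lambda'_\ell=j_\ell/\sum_ij_i$. Then $\lambda\le(1+r/J)\lambda'$ entrywise, so $\Psi_\lambda\le\sqrt{1+r/J}\,\Psi_{\lambda'}$. There are at most $J^r$ possible vectors $\lambda'$. A union bound with $\beta'=\beta+r\log J$, followed by Lemma 1, yields
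$$c_*\le\sqrt{1+r/J}\,\bigg(\sqrt{\frac{V_*(\kappa',\beta')}{2\tau}}+\frac1{p_{\min}}\bigg).$$
The arguments $(\kappa',\beta')$ differ from $(\kappa,\beta)\in[0,\Lambda]^{r+1}$ by $O(\log\Lambda)$. Homogeneity and uniform continuity on compact sets give $V_*(\kappa',\beta')=V_*(\kappa,\beta)+o(\Lambda)$, as required. ∎

## 5. Constructing Least Favorable Summaries

### 5.1. A Family of Models

Let $D$ be a positive integer, let $P=P_0$ be uniform on $[-D,D]$, and let $g=\mathbf 1\{a>0\}$. For a sign vector $u\in\{\pm1\}^D$, define
$$S_u(a)=u_i\,a\qquad\text{when }i-1<|a|\le i .$$
Each $S_u$ is uniform on $[-D,D]$. Data set $\ell$ uses the summaries $S_u$ for $u$ in a set $U_\ell$ of size at most $m_\ell$, with repetitions if needed.

For $Y=(Y_1,\dots,Y_r)\in(\mathbb R^D)^r$, put
$$\Gamma(Y)=\inf_x\max_\ell\max_{u\in U_\ell}|u\cdot(Y_\ell-p_\ell x)| .$$
Here $x$ ranges over $\mathbb R^D$ for parameter coverage, and over $\{x:\sum_ix_i=0\}$ for risk coverage. We claim that every valid $q$ satisfies
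$$\mathbb P\big(\Gamma(Y)>2q\sqrt D\big)\le\alpha\qquad\text{for standard Gaussian }Y. \tag{8}$$

To see this, let $\chi_i(a)=\operatorname{sign}(a)\mathbf 1\{i-1<|a|\le i\}$. For $a\neq0$,
$$\mathbf 1\{S_u(a)\le0\}=\tfrac12-\tfrac12\sum_iu_i\chi_i(a),\qquad g(a)=\tfrac12+\tfrac12\sum_i\chi_i(a).$$
Let $\hat P_\ell$ be the empirical law of the inputs behind data set $\ell$. By the central limit theorem, the variables $Y^{(n)}_{\ell i}=p_\ell\sqrt{Dn}\,\hat P_\ell\chi_i$ converge jointly to independent standard normals.

For $W\in\mathcal W(q)$, set $x_i=\sqrt{Dn}\sum_jW_j\chi_i(a^{(j)})$. Constraint (1) at $t=0$ gives
$$|u\cdot(Y^{(n)}_\ell-p_\ell x)|\le(2+o(1))q\sqrt D,\qquad u\in U_\ell .$$
If $W$ also reproduces $Pg=1/2$, then $\sum_ix_i=0$. Thus coverage implies $\Gamma(Y^{(n)})\le(2+o(1))q\sqrt D$. Since $\Gamma$ is a seminorm, it is continuous, and (8) follows from the portmanteau theorem.

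### 5.2. Choosing the Signs

We need small sets $U_\ell$ with large convex hulls. Let $\mathrm{kl}(t,\theta)$ be the relative entropy of the law on $\{\pm1\}$ with mean $t$ with respect to the one with mean $\theta$. The next lemma combines exponential tilting, as in [7], with the $\varepsilon$-net argument of [10].

**Lemma 3.** *Let $0<\delta<1$, $|\theta|\le1-\delta$ and $I\ge0$. There is a set $U\subset\{\pm1\}^D$ with $\log|U|\le I+C_\delta\sqrt D$ whose convex hull contains every $f\in[-1+\delta,1-\delta]^D$ with $\sum_i\mathrm{kl}(f_i,\theta)\le I$. The constant $C_\delta$ depends only on $\delta$.*

*Proof.* Let $Q_f$ and $Q_\theta$ be the product laws on $\{\pm1\}^D$ with mean vectors $f$ and $(\theta,\dots,\theta)$. Fix a unit vector $w$ and put $X=w\cdot(u-f)$. Under $Q_f$, we have $\mathbb EX=0$, $\mathbb EX^2\ge\delta$ and $\mathbb EX^4\le7$. Hölder's inequality gives
$$\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\le\mathbb E|X|=2\,\mathbb EX_+\le2\sqrt{\mathbb EX^2\;Q_f(X\ge0)} .$$
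Hence $Q_f(X\ge0)\ge\delta^2/28$.

Under $Q_f$, the variable $\log(dQ_f/dQ_\theta)$ has mean at most $I$ and variance $O_\delta(D)$. By Chebyshev's inequality, it exceeds $I+C'_\delta\sqrt D$ with probability at most $\delta^2/56$, for a suitable $C'_\delta$. Therefore
$$Q_\theta(X\ge0)\ge\rho:=\frac{\delta^2}{56}\exp\big(-I-C'_\delta\sqrt D\big).$$

By Sauer's lemma, half-spaces cut out at most $(2^D+1)^{D+1}<e^{(D+1)^2}$ subsets of the cube. Draw $\lceil(D+1)^2/\rho\rceil$ independent points from $Q_\theta$. With positive probability, they meet every half-space of $Q_\theta$-measure at least $\rho$. Such a set $U$ meets every closed half-space whose boundary passes through one of the specified vectors $f$. By separation, each such $f$ lies in its convex hull. ∎

### 5.3. Certifying Infeasibility

*Proof of the lower bound in (4).* By compactness, it suffices to consider sequences with $\Lambda\to\infty$, $\kappa/\Lambda\to\bar\kappa$ and $\beta/\Lambda\to\bar\beta$. We must show that
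$$\liminf 2c_*^2/\Lambda\ge V:=V_*(\bar\kappa,\bar\beta),$$
and we may assume that $V>0$. We will construct a dual certificate that forces $\Gamma(Y)$ to be large with probability greater than $\alpha$.

*Step 1: constants.* Let $\lambda$ attain the maximum defining $V$. Choose $y\in\mathbb R^r$ with $|y|^2=\bar\beta$ and $y^\top M_*(\lambda)y=\bar\beta\|M_*(\lambda)\|_{\rm op}$. Put $z_\ell=d_\ell(\lambda)\cdot y$ for parameter coverage and $z_\ell=y_\ell$ for risk coverage. From now on, write $d_\ell=d_\ell(\lambda\circ\bar\kappa)$. By (5),
$$V=\sum_\ell\lambda_\ell\big(z_\ell^2+\bar\kappa_\ell|d_\ell|^2\big)=\sum_\ell\lambda_\ell\big(z_\ell y_\ell+\bar\kappa_\ell d_{\ell\ell}\big). \tag{9}$$
Fix $0<\varepsilon<1/2$ and set
$$R_\ell=\varepsilon+\sqrt{z_\ell^2+\bar\kappa_\ell|d_\ell|^2},\qquad\theta_\ell=z_\ell/R_\ell\in(-1,1).$$
Jensen's inequality gives $\sum_\ell\lambda_\ell R_\ell\le\varepsilon+\sqrt V$. Let $\eta>0$ be a small constant, to be fixed in Step 3, and take $D=\lfloor2\Lambda/\eta^2\rfloor$.

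*Step 2: the certificate.* For $i\le D$, define $\xi_i\in\mathbb R^r$ by
$$\xi_{i\ell}=Y_{\ell i}-(1-\varepsilon)\eta y_\ell .$$
Let $\tilde{\mathbb P}$ be the shifted Gaussian law of $Y$ under which the $\xi_i$ are independent and standard.

Obtain $\xi'_i$ by clipping each coordinate of $\xi_i$ to the centered interval of standard normal probability $1-\varepsilon$. Under $\tilde{\mathbb P}$, its coordinates are independent, centered and bounded, with variance at most one. Gaussian integration by parts gives $\tilde{\mathbb E}\,\xi'_i\xi_i^\top=(1-\varepsilon)\,{\rm Id}$. Define $F_\ell\in\mathbb R^D$ by
$$F_{\ell i}=z_\ell+\eta\,\bar\kappa_\ell\,d_\ell\cdot\xi'_i .$$

By (5), every coordinate of $\sum_\ell\lambda_\ell p_\ell F_\ell$ equals $\sum_\ell\lambda_\ell p_\ell z_\ell$, and this number is zero for parameter coverage. In both cases, then, $\sum_\ell\lambda_\ell p_\ell F_\ell$ is orthogonal to every $x$ allowed in the definition of $\Gamma$. Consequently, if
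$$F_\ell/R_\ell\in\operatorname{conv}(U_\ell\cup-U_\ell)\qquad\text{for all }\ell, \tag{10}$$
then
$$\sum_\ell\lambda_\ell\,F_\ell\cdot Y_\ell\le(\varepsilon+\sqrt V)\,\Gamma(Y). \tag{11}$$

Under $\tilde{\mathbb P}$, the left side of (11) is a sum of $D$ independent, identically distributed terms. By (9), each has mean $(1-\varepsilon)\eta V$. So with $\tilde{\mathbb P}$-probability tending to one,
$$\sum_\ell\lambda_\ell\,F_\ell\cdot Y_\ell\ge(1-2\varepsilon)\eta DV. \tag{12}$$

*Step 3: the summaries.* If $\bar\kappa_\ell=0$, take $U_\ell=\{(1,\dots,1)\}$. Then $F_\ell/R_\ell=(\theta_\ell,\dots,\theta_\ell)$ always satisfies (10).

If $\bar\kappa_\ell>0$, we use the expansion $\mathrm{kl}(\theta+t,\theta)=t^2/(2(1-\theta^2))+O(|t|^3)$. Since $\xi'_i$ is bounded, it gives
$$\tilde{\mathbb E}\,\mathrm{kl}(F_{\ell i}/R_\ell,\theta_\ell)\le\frac{\eta^2}2\cdot\frac{\bar\kappa_\ell^2|d_\ell|^2}{R_\ell^2-z_\ell^2}+O(\eta^3).$$
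Note that $R_\ell^2-z_\ell^2>\bar\kappa_\ell|d_\ell|^2$. We can therefore fix $\eta,\delta>0$ and $0<I_\ell<\bar\kappa_\ell$, all independent of $\Lambda$, so that for each such $\ell$:

- the expectation above is less than $\eta^2I_\ell/2$;
- $\theta_\ell$ and all possible values of $F_{\ell i}/R_\ell$ lie in $[-1+\delta,1-\delta]$.

By the law of large numbers, $\sum_i\mathrm{kl}(F_{\ell i}/R_\ell,\theta_\ell)\le I_\ell\Lambda$ with $\tilde{\mathbb P}$-probability tending to one.

Take $U_\ell$ from Lemma 3 with $\theta=\theta_\ell$ and $I=I_\ell\Lambda$. This set does not depend on $Y$. For large $\Lambda$, it satisfies
$$\log|U_\ell|\le I_\ell\Lambda+O(\sqrt\Lambda)\le\log m_\ell .$$
The event $\mathcal E$ on which both (10) and (12) hold therefore has $\tilde{\mathbb P}(\mathcal E)\to1$.

*Step 4: removing the shift.* If $\bar\beta=0$, there is no shift, and eventually $\mathbb P(\mathcal E)>1/2\ge\alpha$.

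If $\bar\beta>0$, the shift has squared length $D(1-\varepsilon)^2\eta^2\bar\beta\le2(1-\varepsilon)^2\bar\beta\Lambda$. Eventually $\tilde{\mathbb P}(\mathcal E)\ge1/2$, so the Neyman–Pearson lemma gives, for large $\Lambda$,
$$\mathbb P(\mathcal E)\ge\Phi\Big(-(1-\varepsilon)\sqrt{2\bar\beta\Lambda}\Big)=\exp\big(-(1-\varepsilon)^2\bar\beta\Lambda-o(\Lambda)\big)>\alpha .$$

In both cases, (8), (11) and (12) imply
$$2c_*\sqrt D\ge\frac{(1-2\varepsilon)\eta DV}{\varepsilon+\sqrt V}.$$
Since $\eta^2D/(2\Lambda)\to1$, we obtain $\liminf2c_*^2/\Lambda\ge(1-2\varepsilon)^2V^2/(\varepsilon+\sqrt V)^2$. Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

## 6. Related Literature

Calibration through KS constraints on simulation outputs goes back to Goeva, Lam, Qian and Zhang [8]. The closest work to ours is [3], which supplies the procedure, the assumptions and the use of two data sets. The subsequent paper [4] develops eligibility sets for parametric simulators by aggregating KS tests over many features, without optimizing over input weights. Rychener, Esteban-Pérez, Morales and Kuhn [18] intersect Wasserstein balls from several sources in order to handle distribution shift. To our knowledge, the thresholds $c_{\rm par}$ and $c_{\rm risk}$ for several data sets have not been determined before.

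The general source of conservativeness is known. Bugni, Canay and Shi [6] show that rejecting a model when its confidence set is empty is dominated by tests that calibrate the minimized statistic directly. Andrews, Roth and Pakes [2] treat min-max statistics with linear nuisance parameters. Kaido, Molinari and Stoye [13] and Lam and Zhou [14] calibrate to a target functional instead of the whole unknown. The critical values in [2, 6, 13] are computed for the model at hand and can be smaller than ours in a given model. Our results concern the worst case over all models, which is the guarantee that a Bonferroni threshold provides.

The factor $\sqrt2$ for two samples of equal size is familiar from the overlap of two confidence intervals [9]. Theorem 1 shows that it survives when the samples are observed through different, arbitrarily dependent summaries. Its proof combines log-concavity with Royen's Gaussian correlation inequality [17]; see [12] for other uses of that inequality in testing.

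Lemma 2 adapts Lehec's stochastic proof of the Brascamp–Lieb inequality [15], which builds on ideas of Föllmer, Borell and Maurey. That proof applies the same projection to the noise and to the drift. Here the infimum over $x$ allows different maps, which yields a sharp bound for unequal $m_\ell$ and for risk coverage. Lemma 3 uses the methods of [7, 10]. The construction is also guided by the classical fact that random polytopes can approximate Euclidean balls.

## 7. Numerical Values for the Challenge (Problem E)

We evaluate Theorem 1 for two data sets of equal size, with the values $m_1=12$, $m_2=20$ and $\alpha=0.05$ used in [3, Section 11].

| Threshold | Source | Value |
|---|---|---|
| Bonferroni | $K^{-1}(1-0.05/32)$ | 1.89 |
| Upper bound on $c_{\rm risk}$ | Theorem 1(ii) | 1.58 |
| Upper bound on $c_{\rm par}$ | $K^{-1}(0.95^{1/16})/\sqrt2$ | 1.269 |
| Lower bound on $c_{\rm par}$ | $K^{-1}(0.95^{1/12})/\sqrt2$ | 1.240 |

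The values are rounded. For the second row, the two factors in Theorem 1(ii) at $q=1.58$ exceed 0.978 and 0.972, so their product exceeds 0.95.

For parameter coverage, the bands can thus be narrowed by about a third, with no change to the linear programs. A threshold valid in every model can improve on this by less than 3%.

## 8. Discussion

The gain over the Bonferroni threshold depends on the balance between the data sets. In Theorem 1, the divisor $p_1+p_2$ equals $\sqrt2$ for equal sizes and approaches one when one data set dominates. The gain also depends on what must be covered. A threshold chosen for the parameter need not protect a failure probability, and neither of our thresholds is designed to make the true input law satisfy all the bands.

Like Theorem 2 of [3], our guarantees are large-sample statements for each fixed model. In our Theorem 2, the limit in $n$ is taken before the limit in $m/\alpha$. Summaries or designs chosen after inspecting the data, as in the numerical work of [3], fall outside both guarantees. We have not determined the exact value of $c_{\rm par}$ at finite $m/\alpha$ when $r\ge3$ or $m_1\ne m_2$, or that of $c_{\rm risk}$.

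## Appendix A. Proof of Lemma 1

Parameter coverage is the special case $g=0$ of risk coverage, so we treat both together. Let
$$\mathcal F_\ell=\{\mathbf 1\{S_{\ell v}\le t\}:v\le m_\ell,\ t\in\mathbb R\},\qquad\mathcal F=\{1,g\}\cup\bigcup_\ell\mathcal F_\ell .$$
These are VC classes. They are Donsker, and remain so after multiplication by a fixed bounded function [20].

Let $\mathcal H$ be the separable space of centered functions in $L_2(P)$ that are measurable with respect to $g$ and the summaries. Let $\mathcal H_g=\{h\in\mathcal H:P(hg)=0\}$. Bounded functions are dense in $\mathcal H_g$: truncate, and then subtract the projection onto the span of $1$ and $g$.

*Tilting the weights.* Let $P_k$ be the probability measure on the simulated inputs with weights proportional to $dP/dP_0$. These are the weights used in the proof in [3]. For each bounded $h$, including $h=1$, the Donsker property gives
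$$\sup_{f\in\mathcal F}|P_k(hf)-P(hf)|=O_{\mathbb P}(k^{-1/2})=o_{\mathbb P}(n^{-1/2}).$$

Fix a bounded $h\in\mathcal H_g$. If $g$ is $P$-almost surely constant, set $\delta_k=0$. Otherwise set
$$\delta_k=-\frac{\sqrt n\,(P_kg-Pg)+\operatorname{Cov}_{P_k}(h,g)}{\operatorname{Var}_{P_k}(g)}=o_{\mathbb P}(1).$$
Put $h_k=h+\delta_kg$ and $dQ=\{1+n^{-1/2}(h_k-P_kh_k)\}\,dP_k$. With probability tending to one, $Q$ is a probability measure on the simulated inputs and $Qg=Pg$. Uniformly over $f\in\mathcal F_\ell$,
$$\sqrt{n_\ell}\,(\hat P_\ell-Q)f=\sqrt{n_\ell}\,(\hat P_\ell-P)f-p_\ell P(hf)+o_{\mathbb P}(1).$$

The empirical processes on the right converge to independent $P$-Brownian bridges $\mathbb G_\ell$. Apply the construction to the first $J$ members of a dense sequence of bounded functions in $\mathcal H_g$. Use the portmanteau theorem, and then let $J\to\infty$. This shows that the limit inferior of the coverage at a threshold $q'$ is at least $\mathbb P(T_\infty<q')$, where
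$$T_\infty=\inf_{h\in\mathcal H_g}\max_\ell\sup_{f\in\mathcal F_\ell}|\mathbb G_\ell f-p_\ell P(hf)| .$$

*Reducing to finite dimension.* Choose an orthonormal basis $(\varphi_i)$ of $\mathcal H$, with $\varphi_1$ proportional to $g-Pg$ unless $g$ is almost surely constant. We may write
$$\mathbb G_\ell f=\sum_iG_{\ell i}\,P(\varphi_if)$$
with independent standard normal coefficients. The bridge has uniformly continuous paths on the totally bounded set $\mathcal F_\ell\subset L_2(P)$. By the Itô–Nisio theorem [11], its series therefore converges uniformly, almost surely. If $\mathcal H$ has finite dimension, the series is a finite sum.

On $\mathbb R^N$, define
$$\|x\|_\ell=\sup_{f\in\mathcal F_\ell}\Big|\sum_{i\le N}x_iP(\varphi_if)\Big| .$$
For these seminorms, $T_\infty\le T_*+\epsilon_N$, where $\epsilon_N$ is the largest uniform remainder of the $r$ series. It tends to zero almost surely.

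*Checking admissibility.* An indicator has standard deviation at most $1/2$, so $\|x\|_\ell\le|x|/2$.

For a single summary, the supremum of $|\mathbb G_\ell|$ is at most $t$ with probability at least $K(t)$. Anderson's inequality [1] states that adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. Applying it to finite subfamilies and passing to the limit shows that the truncated series satisfies the same bound.

The set $\{x:\|x\|_\ell\le t\}$ is thus an intersection of $m_\ell$ closed symmetric convex sets, each of Gaussian measure at least $K(t)$. Royen's inequality [17] states that $\gamma(C\cap C')\ge\gamma(C)\gamma(C')$ for such sets. This proves (3).

Under the hypothesis of the lemma, every $q'>q$ now satisfies
$$\mathbb P(T_\infty<q')\ge1-\alpha-\mathbb P(\epsilon_N\ge q'-q).$$
Letting $N\to\infty$ shows that $q'$ is valid. ∎

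## Appendix B. Proof of Corollary 1

Here $\Sigma(\lambda)=\operatorname{diag}(\lambda)-\lambda\lambda^\top$, which has trace $1-|\lambda|^2$ and annihilates constant vectors. Hence $V_{\rm par}$ is the maximum of
$$\kappa(1-|\lambda|^2)+\sum_\ell\lambda_\ell y_\ell^2-(\lambda\cdot y)^2 \tag{13}$$
over $\lambda\in\Delta$ and vectors $y$ with $\sum_\ell y_\ell=0$ and $|y|^2=\beta$.

Suppose first that $\beta\le2\kappa$. Write $\lambda_\ell=1/r+\zeta_\ell$, $w_\ell=y_\ell^2-\beta/r$ and $\sigma_j=\sum_\ell y_\ell^j$. Then (13) equals
$$A+\zeta\cdot w-\zeta^\top(\kappa\,{\rm Id}+yy^\top)\zeta .$$
Maximizing over all $\zeta\in\mathbb R^r$ bounds it by
$$A+\frac1{4\kappa}\Big(\sigma_4-\frac{\beta^2}r-\frac{\sigma_3^2}{\kappa+\beta}\Big). \tag{14}$$

For $r=2$, the bracket is zero. For $r\ge3$, we use the kurtosis inequality of Sharma and Bhandari and the skewness inequality of Wilkins [19, Theorem 1 and (1.4)]. For $r$ real numbers with sum zero and sum of squares $\beta$, they state that
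$$\sigma_4\le\frac{\beta^2}2+\frac{r-3}{2(r-2)}\frac{\sigma_3^2}\beta,\qquad\sigma_3^2\le\frac{(r-2)^2}{r(r-1)}\beta^3 .$$
Substituting the first into (14) gives an affine function of $\sigma_3^2$. Its slope is nonnegative exactly when $\beta\le\frac{r-3}{r-1}\kappa$. Evaluating it at the largest allowed value of $\sigma_3^2$ gives the first formula, and evaluating it at zero gives the second.

The two bounds are attained, respectively, at
$$y\propto(r-1,-1,\dots,-1),\qquad\lambda_1=\frac{\kappa/r+\beta/2}{\kappa+\beta},$$
and
$$y\propto(1,-1,0,\dots,0),\qquad\lambda_1=\lambda_2=\frac1r+\frac{(r-2)\beta}{4r\kappa},$$
with the remaining mass of $\lambda$ divided equally. Both choices of $\lambda$ lie in $\Delta$ in the stated ranges.

For $\beta\ge2\kappa$, note that
$$y^\top\Sigma(\lambda)y\le\tfrac14(\max_\ell y_\ell-\min_\ell y_\ell)^2\le\tfrac12|y|^2 .$$
So $V_{\rm par}$ grows in $\beta$ with slope at most $1/2$, starting from the value $3\kappa/2$ at $\beta=2\kappa$. This gives $V_{\rm par}\le(\kappa+\beta)/2$, with equality at $\lambda=(\frac12,\frac12,0,\dots,0)$.

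Finally, for risk coverage put $t=\max_\ell\lambda_\ell-1/r$. For a given $t$, the trace is largest when the other weights are equal. Thus
$$V_{\rm risk}=A+\max_{0\le t\le1-1/r}\Big(\beta t-\frac{r\kappa}{r-1}t^2\Big),$$
which is the stated formula. ∎
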